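# One hidden qubit can spoil the logarithm of a Gibbs state in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest way to learn a Hamiltonian from its Gibbs state is to take the logarithm of a marginal and read off the coefficients away from the boundary. This is exact for classical and commuting models, and it converges for quantum spin chains. We show that it breaks down in dimension $D\ge3$, even if the marginal omits only one of $n$ qubits. We consider nearest-neighbour Hamiltonians with a sufficiently large constant local dimension, below a constant threshold temperature. For independent Gaussian coefficients, with high probability, the entanglement Hamiltonian differs from the true one by a constant fraction of its Frobenius norm, and no correction near the hidden qubit removes the difference. If the hidden qubit couples only through its $Z$ component, a constant fraction of all couplings is underestimated by a constant. For worst-case bounded coefficients, a single field far from the hidden qubit is wrong by $\Theta(\sqrt n)$. The dimension is sharp. For $D\le2$, bounded coefficients and any fixed temperature, hiding one qubit causes a total squared coefficient error of $O(1)$. The main tool is a subharmonicity argument that transfers a determinant bound from one solvable non-Hermitian model to random Hermitian Hamiltonians.

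## I. Introduction

A many-body system in thermal equilibrium is described by the Gibbs state $\rho=e^{-\beta H}/\mathrm{Tr}\,e^{-\beta H}$. Recovering $H$ from $\rho$ is now known to be efficient at every constant temperature [1–6]. Chen, Anshu and Nguyen [1] showed that it is also local: each coefficient is determined to accuracy $\epsilon$ by the marginal on a ball of radius $O_\beta(\log(1/\epsilon))$. They extract the coefficient by testing candidate Hamiltonians against a regularized detailed-balance condition.

Classically no such test is needed, since the logarithm of a marginal equals $-\beta H$ up to terms on the boundary. The same holds for commuting Hamiltonians [7]. In one dimension it holds at every temperature, up to exponentially decaying tails [8]. In both cases this gives a learning algorithm: perform tomography and take a matrix logarithm.

The operator obtained in this way is the entanglement Hamiltonian, or Hamiltonian of mean force. Whether it is quasi-local beyond one dimension was recently singled out as a key question by Nishikawa and Kuwahara [10]. For learning, a very weak form of locality would suffice:

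> *Does the logarithm of a Gibbs marginal have the right coefficients far from the boundary, at least for most terms of a typical Hamiltonian?*

We study this question for the smallest possible boundary, a single hidden qubit, and find that the answer changes at dimension three.

Place $q$ qubits on each site of $\Lambda=\{0,\dots,L-1\}^D$, so that $n=qL^D$. Let $\Gamma$ index the non-identity Pauli strings supported on one site or on two adjacent sites, and let $H=\sum_{\gamma\in\Gamma}h_\gamma P_\gamma$. One qubit $\star$ is hidden. Define the entanglement Hamiltonian $\hat H$ by

$$
\mathrm{Tr}_\star\,\rho\ \propto\ e^{-\beta\hat H},\qquad \hat H=\sum_{P\ne I}\hat h_P P ,
$$

and extend it by the identity on $\star$. We write $\|X\|_2$ for the normalized Frobenius norm, so $\|X\|_2^2$ is the sum of the squared moduli of the Pauli coefficients of $X$. Let $\Gamma_Z\subset\Gamma$ index the strings that commute with $Z_\star$.

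**Theorem I.1 (Typical Hamiltonians).** *For each $D\ge3$ there are constants $q_0,\beta_0$, and for each $q\ge q_0$ a constant $c>0$, with the following property. For any $\beta\ge\beta_0$ and any position of $\star$, each statement below holds with probability $1-o(1)$ as $L\to\infty$.*

*(A) If the $h_\gamma$, $\gamma\in\Gamma$, are independent standard Gaussians, then*
$$\|\hat H-H-W\|_2\ \ge\ c\,\|H\|_2$$
*for every operator $W$ supported within distance $cL$ of $\star$.*

*(B) If the $h_\gamma$, $\gamma\in\Gamma_Z$, are independent standard Gaussians and the other coefficients vanish, then*
$$\|\hat H\|_2^2\ \le\ (1-c)\,\|H\|_2^2 ,$$
*and at least $cn$ terms satisfy $|\hat h_{P_\gamma}|\le|h_\gamma|-c$.*

Only $O(1)$ terms of $H$ act on the hidden qubit, yet the error is spread over the whole system. A particular coefficient can do much worse.

**Theorem I.2 (A diverging coefficient).** *Let $D\ge3$ and $q\ge q_0$, let $L$ be odd and sufficiently large, and let $\star$ lie at a corner of $\Lambda$. There are a Hamiltonian with all $h_\gamma\in[-1,1]$ and a qubit $x$ on the central site such that $Z_x$ has coefficient zero in $H$, while*
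$$|\hat h_{Z_x}|\ \ge\ c\sqrt n\qquad\text{for every }\beta\ge\beta_0 .$$
*The order is optimal: $|\hat h_P|=O(\sqrt n)$ for all $P$ whenever all $h_\gamma\in[-1,1]$.*

So the worst-case error of the logarithm grows with the radius of the observed neighbourhood, although by [1] the same marginal determines the coefficient exponentially well. None of this happens in lower dimensions.

**Theorem I.3 (Dimensions one and two).** *Let $D\le2$, and fix any $q$ and any $\beta>0$. There is a constant $C$, independent of $L$ and $\star$, such that*
$$\|\hat H-H\|_2\le C$$
*whenever all $h_\gamma\in[-1,1]$. For both Gaussian ensembles of Theorem I.1, $\|\hat H-H\|_2$ is bounded in probability, uniformly in $L$.*

### A. Key ideas

**Why three dimensions.** We start with a heuristic. Pauli coefficients are averages in the maximally mixed state, so they probe the middle of the spectrum, where the density of states has width $\sqrt n$. Hiding a qubit can multiply the fraction of large eigenvalues of $\rho$ by four. In the middle of the spectrum, this leaves room for energy shifts of order $\sqrt n$, worth a Boltzmann factor $e^{\beta\sqrt n}$. To realize such a shift, the hidden qubit must influence the whole system, and reaching distance $L$ costs about $e^{-L\log L}$. The gain $L^{D/2}$ exceeds the cost $L\log L$ exactly when $D\ge3$.

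**A determinant.** We measure the shift by the normalized log-determinant $u$ of the unnormalized marginal. A majorization inequality shows that a large $u$ narrows the spectrum of $\hat H$. This is the source of Theorem I.1(B).

**From one non-Hermitian model to random Hamiltonians.** The functional $u$ extends to complex coefficients as a plurisubharmonic function. A variant of Herman's subharmonicity trick [17] bounds its Gaussian mean from below by its phase average on any one local model with orthogonal terms. The model need not be Hermitian, so it can be chosen nilpotent and exactly solvable. Plurisubharmonicity also gives concentration.

**The solvable model.** We use fermionic modes whose imaginary-time evolution runs an arithmetic circuit over a Grassmann algebra. The circuit computes an operator that creates about $\sqrt n$ particles and has rank proportional to the full dimension. Its matrix has integer entries, so a rank bound already gives a determinant bound.

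### B. Prior work

| Setting | Behaviour of $\hat H-H$ | Source |
|---|---|---|
| Classical or commuting, any $\beta$ | supported near the hidden region | [7] |
| $D=1$, any $\beta$ | decays exponentially in operator norm | [8] |
| $D\le2$, any $\beta$, one hidden qubit | total squared error $O(1)$ | Theorem I.3 |
| $D\ge3$, large $q$ and $\beta$, one hidden qubit | total squared error $\Omega(n)$, typically | Theorem I.1 |

Burke, Nakerst and Haque [9] observed in spin chains that mean-force corrections decay away from the boundary. At high temperature, locality was claimed in [12], whose expansion was later found to have a gap, and it was proved under a commutativity hypothesis in [13]. Classical marginals can be non-Gibbsian [14], but only when infinitely many spins are hidden.

Gibbs states are approximately Markov at every temperature [10, 11]. This is consistent with our results, because the Markov property concerns averages in the state $\rho$. The same is true of the identifiability equation of [1], which is weighted by $\rho$. The discrepancy we find lives on states of small Gibbs weight (Remark III.1). In particular, our theorems are not hardness results for learning. They show that the classical shortcut cannot replace such weighted methods.

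The closest technical predecessor is Bouch [15]. He used branching trees to show that $e^{\beta H}Pe^{-\beta H}$ can diverge in two dimensions; see also [16]. A norm can diverge because of exponentially few singular values, whereas we need their geometric mean to diverge. The proof of Theorem I.3 shows that this stronger divergence never occurs in two dimensions.

We also borrow the $\mathfrak{sl}_2$ method for rank bounds [20], auxiliary Majorana modes [21], and the operator Fourier transform [25] as used in [1]. Our concentration lemma is in the spirit of [18, 19].

### C. Discussion and open problems

- **Specific models.** Our $q_0$ and $\beta_0$ are enormous, and $c$ is tiny. Does Theorem I.1 hold for $q=1$, or for the three-dimensional transverse-field Ising model?
- **General couplings.** We prove that coefficients shrink only when the hidden qubit couples through $Z_\star$. In Theorem I.1(A), we do not know how the error divides between the original terms and new ones.
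- **Large environments.** All three theorems concern one hidden qubit. What are the bulk coefficients for a box inside a larger random system?

### Roadmap

Section II collects standard facts. Section III develops the determinant functional, and Section IV constructs the solvable model. Section V proves the three theorems. The appendices contain the lattice layout and the concentration estimate.

## II. Preliminaries

### Notations

We write $\tau$ for the normalized trace, $\|X\|$ for the operator norm, and $\operatorname{rk}X$ for the rank divided by the dimension. Also $\operatorname{Re}X=(X+X^\dagger)/2$. For Hermitian $X$, the positive part is $X^+$, and $\tau[X>t]$ is the fraction of eigenvalues above $t$. Distances are graph distances in $\Lambda$. Implicit constants may depend on $D$ and $q$ unless stated otherwise. The symbol $\mathbb E_\omega$ averages over independent uniform phases $\omega_\alpha$.

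### A. Matrix inequalities

For Hermitian $X,Y$ and $\eta>0$, the Hoffman–Wielandt inequality [22] and Chebyshev's inequality give

$$\tau[X>t+\eta]\le\tau[Y>t]+\|X-Y\|_2^2/\eta^2. \tag{2.1}$$

The exponential metric increasing property [23, Section 6.1] states that

$$\|X-Y\|_2\le\big\|\log(e^{-Y/2}e^Xe^{-Y/2})\big\|_2 . \tag{2.2}$$

**Lemma II.1 (Spectral tails).** *There is $\chi=O(1)$ such that every real combination $G$ of the strings in $\Gamma$ satisfies $\tau[G>t]\le\exp(-t^2/(2\chi^2\|G\|_2^2))$ for $t\ge0$.*

*Proof.* Split $\Gamma$ into $\chi$ classes, each consisting of strings with disjoint supports, and write $G=\sum_iG_i$ accordingly. Convexity of $X\mapsto\tau e^X$ and $\cosh y\le e^{y^2/2}$ give
$$\tau e^{xG}\le\chi^{-1}\sum_i\tau e^{x\chi G_i}\le e^{x^2\chi^2\|G\|_2^2/2}.$$
Apply Markov's inequality and optimize over $x$. ∎

### B. Subharmonic functions

A continuous function on a complex vector space is *plurisubharmonic* (psh) if it is subharmonic on every complex line. The function $\log\|F\|$ is psh for every nowhere-zero holomorphic matrix function $F$. Finite maxima of psh functions are psh, and so are their compositions with holomorphic maps. The circle averages of a subharmonic function on $\mathbb C$ are nondecreasing and convex in the logarithm of the radius.

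Let $\pi$ be a nonzero polynomial with top-degree homogeneous part $\pi_{\rm top}$. Then

$$\mathbb E_\omega\log|\pi(\omega)|\ge\mathbb E_\omega\log|\pi_{\rm top}(\omega)|,\qquad\text{and}\qquad \mathbb E_\omega\log|\pi(\omega)|\ge0\ \text{ if }\pi\in\mathbb Z[\omega]. \tag{2.3}$$

Both follow from Jensen's formula. For the first, apply it to a global phase. For the second, apply it to one variable at a time.

## III. The determinant functional

Let $G$ be any traceless operator, not necessarily Hermitian. With $P$ running over the four Pauli operators on $\star$, define

$$K(G)=\log\Big(\frac14\sum_P P\,e^{G/2}e^{G^\dagger/2}P\Big),\qquad u(G)=\tau K(G).$$

Averaging over $P$ implements the normalized partial trace. Hence

$$K(-\beta H)=u(-\beta H)\,I-\beta\hat H. \tag{3.1}$$

For real $t$ we also put $\psi_t(G)=\tau\big((K(G)-t)^+\big)-(-t)^+$.

### A. Basic properties

**Lemma III.1.**

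*(A) The functions $u$ and $\psi_t$ are continuous and psh.*

*(B) Both take values in $[0,\tau K^+]$, and $\tau K^+\le2\|G\|_2$.*

*(C) If $G$ is Hermitian, then $\tau[K>t]\le4\,\tau[G>t]$ for all $t$.*

*(D) If $G$ is Hermitian, then $u(\zeta G)=u((\operatorname{Re}\zeta)G)$ for $\zeta\in\mathbb C$, and $u(tG)/t$ is nondecreasing in $t>0$.*

*Proof.* (A) Write $e^K=FF^\dagger$, where $F$ is the block row with blocks $\frac12Pe^{G/2}$. It depends holomorphically on $G$. The sum of the $k$ largest eigenvalues of $K$ is $2\log\|\wedge^kF\|$, which is psh. Taking $k=2^n$ gives the claim for $u$. For $\psi_t$, use
$$\tau\big((K-t)^+\big)=2^{-n}\max_{k\ge0}\big(2\log\|\wedge^kF\|-kt\big).$$

(B, C) Let $T=e^{G/2}e^{G^\dagger/2}$. Since $\det T=1$, concavity of $\log\det$ gives $u\ge0$. The bounds $u\le\tau K^+$ and $0\le\psi_t\le\tau K^+$ follow.

The operator $T$ is at most $e^tI$ plus a positive operator of normalized rank $\tau[\log T>t]$. Averaging four conjugates gives $\tau[K>t]\le4\tau[\log T>t]$, which proves (C).

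Applying $\|e^X\|\le\|e^{\operatorname{Re}X}\|$ on each exterior power gives $\tau((\log T)^+)\le\tau((\operatorname{Re}G)^+)$. The right side is at most $\frac12\|G\|_2$, because $G$ is traceless. Integrating the tail bound over $t>0$ yields $\tau K^+\le2\|G\|_2$.

(D) The identity holds because $e^{\zeta G/2}e^{\bar\zeta G/2}=e^{(\operatorname{Re}\zeta)G}$. A subharmonic function of $\zeta$ that depends only on $\operatorname{Re}\zeta$ is convex, and $u(0)=0$. ∎

**Remark III.1.** For $G=-\beta H$, operator monotonicity of the logarithm gives $K-G\ge-\log4$. Positivity of relative entropy gives $\mathrm{Tr}\,\rho(K-G)\le0$. Hence $\mathrm{Tr}\,\rho|K-G|\le2\log4$ always. We will show that the average of the same operator in the maximally mixed state, which is $u$, can be of order $\beta\sqrt n$.

### B. From non-Hermitian models to random Hamiltonians

Fix one of the two Gaussian ensembles of Theorem I.1. Let $\mathcal S$ be the complex span of its Pauli strings, and let $M=\dim\mathcal S=\Theta(n)$.

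**Lemma III.2 (Transfer).** *Let $O_\alpha\in\mathcal S$ be nonzero and pairwise orthogonal, with $\|O_\alpha\|_2\le1$. Put*
$$U=\mathbb E_\omega\,u\Big(\frac\beta2\sum_\alpha\omega_\alpha O_\alpha\Big).$$
*Then the Gaussian Hamiltonian satisfies $\mathbb E\,u(-\beta H)\ge U$. Moreover, for some choice of phases, $H_0=\operatorname{Re}\sum_\alpha\omega_\alpha O_\alpha$ satisfies $u(-\beta H_0)\ge U$.*

*Proof.* For any $G$, the function $\zeta\mapsto u(G+\zeta G^\dagger)$ is subharmonic. On the unit circle,
$$G+e^{2i\phi}G^\dagger=2e^{i\phi}\operatorname{Re}(e^{-i\phi}G),\qquad|\phi|\le\pi/2 .$$
By Lemma III.1(D), the factor $e^{i\phi}$ can be replaced by $\cos\phi$, and replacing it by $1$ can only increase $u$. Therefore
$$u(G)\le\frac1\pi\int_{-\pi/2}^{\pi/2}u\big(2\operatorname{Re}(e^{-i\phi}G)\big)\,d\phi .$$
So if the law of $G$ is invariant under multiplication by a phase, then

$$\mathbb E\,u(G)\le\mathbb E\,u(-2\operatorname{Re}G). \tag{3.2}$$

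This proves the last claim.

For the first claim, take $G=\frac\beta2(H+iH')$, where $H'$ is an independent copy of $H$. By (3.2), it suffices to show $\mathbb Eu(G)\ge U$. Unitary invariance of the complex Gaussian gives
$$G=\frac\beta2\sum_\alpha\frac{\zeta_\alpha}{\|O_\alpha\|_2}O_\alpha+G^\perp .$$
Here the $\zeta_\alpha$ are independent complex Gaussians with $\mathbb E|\zeta_\alpha|^2=2$, and $G^\perp$ is independent of them and has a phase-invariant law.

By the sub-mean inequality, deleting $G^\perp$ cannot increase $\mathbb Eu$. Next, $\mathbb E\log|\zeta_\alpha|=\frac12(\log2-\gamma_{\rm Euler})>0$. Circle averages are convex and nondecreasing in the log-radius. By Jensen's inequality, replacing the variables $\zeta_\alpha/\|O_\alpha\|_2$ by uniform phases, one at a time, cannot increase $\mathbb Eu$ either. ∎

### C. Concentration

The next lemma assumes no Lipschitz bound. It is proved in Appendix B.

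**Lemma III.3.** *Let $\psi$ be continuous and psh on $\mathbb C^M$, with $0\le\psi(z)\le|z|$ and $M\ge256$. For a real standard Gaussian vector $g$,*
$$\operatorname{Var}\psi(g)\le CM/\sqrt{\log M},$$
*where $C$ is an absolute constant.*

### D. A large determinant narrows the spectrum

**Lemma III.4.** *Let $G$ be Hermitian and commute with $Z_\star$. For every convex function $\phi$,*
$$\tau\phi\big(K(G)\big)+\tau\phi\big(-K(-G)\big)\le2\,\tau\phi(G).$$

*Proof.* Write $e^G$ in blocks $T_{ab}$ with respect to the eigenbasis of $X_\star$. Conjugation by $Z_\star$ exchanges the diagonal blocks, so they agree, and $T_{11}=\frac12\mathrm{Tr}_\star e^G$. Likewise $(e^{-G})_{22}=\frac12\mathrm{Tr}_\star e^{-G}$. This last block is the inverse of the Schur complement $S=T_{22}-T_{21}T_{11}^{-1}T_{12}$. It therefore suffices to show that the spectrum of $\log T_{11}\oplus\log S$ is majorized by that of $G$.

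Put
$$F(\zeta)=\begin{pmatrix}T_{11}^{1/2}&0\\ \zeta\,T_{21}T_{11}^{-1/2}&S^{1/2}\end{pmatrix}.$$
Then $F(1)F(1)^\dagger=e^G$, and $F(\zeta)$ is unitarily equivalent to $F(1)$ when $|\zeta|=1$. The maximum principle gives $\|\wedge^kF(0)\|\le\|\wedge^kF(1)\|$ for every $k$, and the determinants agree. This is the required majorization. ∎

## IV. The solvable model

This section proves the following proposition. All constants in it depend only on $D$.

**Proposition IV.1.** *For $D\ge3$ there are $q_0,\beta_0,c_1>0$ with the following property. For $q\ge q_0$, large $L$ and any position of $\star$, there are nonzero operators $O_\alpha$ in the complex span of $\Gamma_Z$ such that $\|O_\alpha\|\le1$, no Pauli string occurs in two of them, and*
$$\mathbb E_\omega\,u\Big(\frac{\beta_0}2\sum_\alpha\omega_\alpha O_\alpha\Big)\ge c_1L^{D/2}.$$

### A. Grassmann circuits

A *circuit* is a finite directed acyclic graph without parallel edges. Each vertex $v$ carries a fermionic mode, with creation operator $\theta_v$ and annihilation operator $\partial_v$. There are three kinds of vertices.

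- A *source* has no inputs.
- A *sum gate* $v$ has one or two inputs. It contributes a term $\theta_w\partial_v$ for each input $w$.
- A *product gate* $v$ has three ordered inputs. It contributes the term $\theta_{w_1}\theta_{w_2}\theta_{w_3}\partial_v$.

List the terms as $O_\alpha$, and write $\mathcal L=\sum_\alpha\omega_\alpha O_\alpha=\sum_vf_v(\theta)\partial_v$. Each $f_v$ is odd, so $[\mathcal L,\theta_v]=f_v(\theta)$. Hence $\theta_v(t)=e^{t\mathcal L}\theta_ve^{-t\mathcal L}$ solves the triangular system

$$\dot\theta_v(t)=f_v(\theta(t)). \tag{4.1}$$

Each vertex has a *value* $p_v$, a *degree* $d_v$ and a *weight* $N_v$. For a source these are $\theta_v$, $0$ and $1$. For a gate, $p_v$ is $f_v$ evaluated at the values of the inputs, and
$$d_v=1+\sum_wd_w,\qquad N_v=d_v\prod_wN_w .$$
Here $w$ runs over all three inputs of a product gate, but over only one input of a sum gate. We use only *balanced* circuits, in which the two inputs of any sum gate have equal degree and equal weight. Integrating (4.1) inductively gives

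$$\theta_v(t)=\frac{t^{d_v}}{N_v}\,p_v(\omega)+\text{lower powers of }t. \tag{4.2}$$

The coefficient of $t^j$ is homogeneous of degree $j$ in $\omega$. In the occupation basis, the entries of $p_v(\omega)$ lie in $\mathbb Z[\omega]$.

**Lemma IV.1 (Rank gives determinant).** *Let $y$ be a one-input sum gate of a balanced circuit, and suppose that $y$ feeds no other gate. Multiply the term of $y$ by $Z_\star$. Let $\varrho=\operatorname{rk}(p_y\partial_y)$, evaluated at $\omega\equiv1$. Then for every $\lambda>0$,*
$$\mathbb E_\omega\,u\Big(2\lambda\sum_\alpha\omega_\alpha O_\alpha\Big)\ge2\varrho\log\frac{\lambda^{d_y}}{N_y}.$$

*Proof.* Write $\sum_\alpha\omega_\alpha O_\alpha=A+\omega_0Z_\star\theta_w\partial_y$. The operator $A$ commutes with $\partial_y$, and $e^{tA}\theta_we^{-tA}=\theta_w(t)$ anticommutes with $\partial_y$. Since $\partial_y^2=0$, the Dyson series stops at first order:
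$$e^{\lambda\sum_\alpha\omega_\alpha O_\alpha}=e^{\lambda A}(I+Z_\star R),\qquad R=\omega_0\int_0^\lambda\theta_w(-t)\,dt\;\partial_y .$$
Averaging over the Paulis on $\star$ removes the terms linear in $Z_\star$, so $e^K=e^{\lambda A}(I+RR^\dagger)e^{\lambda A^\dagger}$. As $A$ is traceless, $u=\tau\log(I+RR^\dagger)$.

Let $\mathcal D$ be the dimension of the Fock space. Choose a minor of $p_y\partial_y$ of size $\varrho\mathcal D$ that is nonzero at $\omega\equiv1$. It is a nonzero polynomial $\pi\in\mathbb Z[\omega]$. By (4.2), the same minor of $R$ has top-degree part $\pm(\lambda^{d_y}/N_y)^{\varrho\mathcal D}\pi(\omega)$. By the Cauchy–Binet formula, $\det(I+RR^\dagger)$ is at least the squared modulus of any minor of $R$. Now apply (2.3). ∎

We therefore need a circuit on the lattice with $\varrho=\Omega(1)$, $d_y=\Omega(L^{D/2})$ and $\log N_y=O(d_y)$.

### B. A polynomial of large rank

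Set
$$b=2^{34},\qquad k=b^D,\qquad m=\sqrt k/2,\qquad r_j=2^{16j}.$$
Let $J\ge2$ be the largest integer with $b^J\le L$. Divide $\{0,\dots,b^J-1\}^D$ hierarchically into cubes. A cube of level $j$ has side $b^j$, and for $j\ge1$ it has $k$ children.

Give each cube $Q$ of level $j$ its own sources, with values $\xi_{Q,i}$ and $\xi'_{Q,i}$ for $1\le i\le r_j$. Put $C_Q=\sum_i\xi'_{Q,i}\xi_{Q,i}$. Set $E_Q=1$ at level zero, and at higher levels set

$$S_Q=\sum_{Q'\text{ child of }Q}C_{Q'}E_{Q'},\qquad E_Q=S_Q^m. \tag{4.3}$$

All these elements are even. The factors $C_Q$ appear because a wire can carry only an odd value, so $E_Q$ will be transmitted as the list of products $\xi_{Q,i}E_Q$. We write $C_j,S_j,E_j$ for the operators of any cube of level $j$.

**Lemma IV.2.** $\operatorname{rk}\big(E_J^{\,2^{J-2}}\big)\ge1/96$.

*Proof.* For a nilpotent operator $X$, define
$$\mathcal V(X)=\sum_{a\ge1}a\operatorname{rk}(X^a).$$
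A Jordan block of size $N$ has $\mathcal V=(N^2-1)/6$. We track $\mathcal V$ through (4.3).

*Sums.* Pick a uniformly random vector of a Jordan basis, and call its position relative to the centre of its block its *height*. Then $\mathcal V(X)$ is twice the variance of the height. A Jordan block is the raising operator of an irreducible representation of $\mathfrak{sl}_2$, with the heights as weights. So if $X$ and $X'$ act on different tensor factors, the height for $X+X'$ is distributed as the sum of independent heights. Even operators on disjoint sets of modes act on different tensor factors. Hence
$$\mathcal V(S_j)=k\,\mathcal V(C_{j-1}E_{j-1}).$$

*Powers.* The $m$-th power of a block of size $N$ splits into at most $m$ blocks of total size $N$. By convexity of the cube, its value of $\mathcal V$ is at least $(N^2/m^2-1)/6$. Since $k=4m^2$, this gives
$$\mathcal V(E_j)\ge4\,\mathcal V(C_{j-1}E_{j-1})-\tfrac16 .$$

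*An upper bound on ranks.* A cube of level $j\ge1$ contains $2k^j$ sources of level zero, and $E_j^a$ raises their total occupation by exactly $2am^j$. In each such transition, the initial or the final occupation differs from its mean by at least $am^j$. Hoeffding's inequality gives

$$\operatorname{rk}(E_j^a)\le2e^{-a^2/4^j},\qquad\text{and hence}\qquad\sum_aa^2\operatorname{rk}(E_j^a)\le2\cdot8^j. \tag{4.4}$$

*The factors $C_j$.* The height for $C_j$ is distributed as $(\mathrm{Bin}(2r_j,\frac12)-r_j)/2$. Each Jordan block contains exactly one vector of height $0$ or $\frac12$. So the kernel of $C_j$ has normalized dimension at most $2/\sqrt{r_j}$, and $\operatorname{rk}(C_j^a)\ge1-2a/\sqrt{r_j}$. Normalized ranks multiply over tensor factors. With (4.4), we get
$$\mathcal V(E_j)\ge\mathcal V(C_jE_j)\ge\mathcal V(E_j)-4\cdot8^j\,2^{-8j}.$$

*Conclusion.* Starting from $\mathcal V(C_0E_0)=\frac14$, these recursions give
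$$4^{-J}\mathcal V(E_J)\ge\frac14-\sum_{j\ge1}\Big(\frac1{6\cdot4^j}+\frac4{2^{7j}}\Big)=\frac14-\frac1{18}-\frac4{127}>\frac18 .$$
Put $\mu=2^J$. In the sum defining $\mathcal V(E_J)$, the terms with $a<\mu/4$ contribute at most $\mu^2/32$. By (4.4), those with $a>3\mu$ contribute at most $e^{-9}\mu^2\le\mu^2/32$. The remaining terms therefore contribute at least $\mu^2/16$. They also contribute at most $6\mu^2\operatorname{rk}(E_J^{\mu/4})$, which proves the lemma. ∎

The losses in this recursion are summable. A constant-factor loss at each level would not reach the order $\sqrt n$.

### C. Computing the polynomial on the lattice

Put $m_j=m$ for $j<J$ and $m_J=2^{J-2}m$. For each cube $Q$ of level $j\ge1$ we build a circuit with $r_j$ outputs. At $\omega\equiv1$, their values will be $S_Q^{m_j}\xi_{Q,i}$. The only output of a cube of level zero is the source $\xi_{Q,1}$.

To compute output $i$, start from $\eta=\xi_{Q,i}$ and perform $m_j$ rounds of
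$$\eta\ \longleftarrow\ \sum_{Q',\,i'}\xi'_{Q',i'}\cdot\big(\xi_{Q',i'}E_{Q'}\big)\cdot\eta\ =\ S_Q\,\eta .$$
The middle factors are the outputs of the children $Q'$. Each summand is one product gate. We add the summands with a complete binary tree of two-input sum gates. We copy any value that is needed several times with a complete binary tree of one-input sum gates. This is possible because all multiplicities are powers of two.

The sources $\xi_{Q,i}$ and $\xi'_{Q',i'}$ are counted as part of the circuit of $Q$, and so are the edges leaving the children's outputs. This circuit has $O(m_jr_jr_{j-1})=O(2^{33j})$ edges, and every vertex meets at most five of them.

Next, subdivide each edge of a level-$j$ circuit into a *wire* of exactly $(D+3)b^j$ edges, by inserting one-input sum gates. This does not change the values at $\omega\equiv1$. By induction on the level and the round, all product gates of the same level and round have equal degree and weight. Hence the whole circuit is balanced.

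**Lemma IV.3 (Layout).** *The vertices can be placed on sites of $\Lambda$, with $O(1)$ vertices per site, so that every edge joins equal or adjacent sites and every product gate shares a site with its inputs.*

The proof is in Appendix A.

Finally, attach a *last wire* of $O(L)$ gates to one output of the top cube. It runs to a central site, takes one step within that site, runs to the site of $\star$, and takes one more step there. Let $y$ be its end. At $\omega\equiv1$ we have $p_y=E_J^{2^{J-2}}\xi$, where $\xi$ is a source that does not occur in $E_J$. Since $\operatorname{rk}(\xi\partial_y)=1/4$, Lemma IV.2 gives

$$\varrho\ge1/384. \tag{4.5}$$

**Lemma IV.4.** *For $D\ge3$, we have $d_y=\Theta(L^{D/2})$ and $\log N_y=O(d_y)$.*

*Proof.* Unfold the circuit below a vertex into a tree, keeping all inputs of product gates and one input of each sum gate. The degree of the vertex is the number of gates in this tree. Its weight is the product of their degrees.

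Let $d_j,N_j$ belong to an output of level $j$. Its tree consists of $m_j$ trees of level $j-1$ and $e_j$ further gates. Each round passes through $O(j)$ wires, so $m_j\le e_j=O(jm_jb^j)$. Thus
$$d_j=m_jd_{j-1}+e_j,\qquad\log N_j\le m_j\log N_{j-1}+e_j\log d_j .$$
Put $\Pi_j=m_1\cdots m_j$. Since $D\ge3$, we have $m\ge2^{16}b$, and therefore $e_j/\Pi_j=O(j2^{-16j})$. Dividing the recursions by $\Pi_j$ gives first $\Pi_j\le d_j=O(\Pi_j)$, so that $\log d_j=O(j)$, and then $\log N_j=O(\Pi_j)$.

At the top level, $\Pi_J=k^{J/2}/4=\Theta(L^{D/2})$. The last wire adds $O(L)$ to the degree and $O(L\log L)$ to the logarithm of the weight. Both are $O(L^{D/2})$. ∎

### D. Proof of Proposition IV.1

It remains to pass from fermions to qubits. A term that joins two different sites has the form $\theta_w\partial_v$. For each such term, add one auxiliary mode on each of the two sites, with Majorana operators $\kappa$ and $\kappa'$. Multiply the term by $i\kappa\kappa'$, as in [21].

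Every term is now a product of even operators on at most two adjacent sites. Apply the Jordan–Wigner transformation with the modes ordered site by site. Each term then acts only on the qubits of its own sites. We choose $q_0$ to accommodate all modes of a site and two further qubits. One of these is $\star$, and the other is kept spare for Section V C.

Each term flips exactly the qubits of the modes it contains. These sets are nonempty, and they differ between terms. So the terms are traceless, lie in the span of $\Gamma_Z$, and share no Pauli string.

The operators $i\kappa\kappa'$ are commuting involutions, and they commute with every $\theta_v$ and $\partial_v$. Each joint eigenspace is a multiple of the circuit's Fock space, on which they only change the signs of some $\omega_\alpha$. The phase average in Lemma IV.1 is therefore unchanged.

By Lemma IV.4, $\log N_y\le C_1d_y$ for a constant $C_1$. Take $\lambda=e^{C_1+1}$ and $\beta_0=4\lambda$. Lemma IV.1 and (4.5) give the lower bound $d_y/192=\Omega(L^{D/2})$. ∎

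## V. Proofs of the theorems

In Sections V A and V B, let $H$ be Gaussian. Put $G=-\beta H$ and $s=\beta\sqrt M$, and abbreviate $K=K(G)$ and $u=u(G)$.

Proposition IV.1 and Lemma III.2 give $\mathbb Eu\ge c_1L^{D/2}$ at $\beta=\beta_0$. By Lemma III.1(D), there is a constant $c_0\in(0,1)$ such that $\mathbb Eu\ge2c_0s$ for every $\beta\ge\beta_0$. By Lemmas III.1 and III.3,

$$\operatorname{Var}u,\ \operatorname{Var}\psi_t=O\big(s^2/\sqrt{\log M}\big), \tag{5.1}$$

uniformly in $t$ and $\beta$. Hence, with probability $1-o(1)$,

$$u\ge c_0s\qquad\text{and}\qquad\|G\|_2^2=(1+o(1))s^2\le2s^2. \tag{5.2}$$

### A. No local correction: proof of Theorem I.1(A)

Let $\delta>0$ be a small constant, to be chosen below. Let $B$ be the ball of radius $\delta L$ around $\star$, and let $G'$ consist of the terms of $G$ that do not touch $B$. For large $L$, only $O(\delta^DM)$ terms are omitted. So for small $\delta$ we have $\|G-G'\|_2\le\delta s$ with probability $1-o(1)$. Assume this event and (5.2).

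By (3.1), it suffices to rule out an operator $W$ supported on $B$ with $\|K-G-W\|_2\le\delta s$. We may assume that $W$ is Hermitian. Such a $W$ satisfies $\|K-G'-W\|_2\le2\delta s$, and hence $\tau W\ge c_0s/2$ for small $\delta$.

The quantity $\|X^+\|_2$ is the distance from $X$ to the negative semidefinite cone, so it is 1-Lipschitz. Lemma III.1(C) gives $\|K^+\|_2\le2\|G\|_2$. Therefore
$$\|W^+\|_2\le\|K^+\|_2+\|G'\|_2+2\delta s\le5s .$$
Put $\eta=c_0/16$. The Cauchy–Schwarz inequality now gives
$$\tau[W>4\eta s]\ge p:=(c_0/20)^2 .$$

Let $\Phi(t)=\tau[G>ts]$. The operators $W$ and $G'$ act on disjoint qubits. Using Lemma III.1(C) once and (2.1) twice, we obtain
$$
\begin{aligned}
4\Phi(t)\ \ge\ \tau[K>ts]\ &\ge\ \tau[G'+W>(t+\eta)s]-4\delta^2/\eta^2\\
&\ge\ p\,\tau[G'>(t-3\eta)s]-4\delta^2/\eta^2\\
&\ge\ p\,\Phi(t-2\eta)-5\delta^2/\eta^2 .
\end{aligned}
$$
Chebyshev's inequality gives $\Phi(-2)\ge\frac12$. Iterating $j$ times,
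$$\frac12\le\Big(\frac4p\Big)^j\Big(\Phi(2j\eta-2)+\frac{4\delta^2}{\eta^2}\Big).$$
By Lemma II.1, $\Phi(t)\le e^{-t^2/4\chi^2}$ for $t\ge0$. Choose first a large constant $j$ and then a small $\delta$. The right side falls below $\frac12$, a contradiction. ∎

### B. The couplings shrink: proof of Theorem I.1(B)

The operators $G$ and $-G$ have the same law. Lemma III.4 with $\phi(x)=x^2$ and $\phi(x)=x^4$, together with Lemma II.1, gives
$$\mathbb E\,\tau K^2\le s^2,\qquad\mathbb E\,\tau K^4=O(s^4).$$

To obtain a bound with high probability, write
$$\tau K^2=2\int_0^\infty\tau\big((|K|-t)^+\big)\,dt=2\int_0^\infty(\psi_t+\psi_{-t}-u)\,dt .$$
Split the integral at $t_0=s(\log M)^{1/8}$. The part above $t_0$ is nonnegative and at most $\tau K^4/t_0^2$, so its mean is $o(s^2)$. The part below $t_0$ has mean at most $s^2$. By (5.1), its standard deviation is $O(t_0s(\log M)^{-1/4})=o(s^2)$. Hence $\tau K^2\le(1+o(1))s^2$ with probability $1-o(1)$.

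By (3.1) and (5.2),
$$\beta^2\|\hat H\|_2^2=\tau K^2-u^2\le\big(1-c_0^2+o(1)\big)\beta^2\|H\|_2^2 .$$

For the last claim, put $x_\gamma=(|h_\gamma|-|\hat h_{P_\gamma}|)^+$. The triangle inequality gives
$$\sum_\gamma x_\gamma^2\ge\big(\|H\|_2-\|\hat H\|_2\big)^2\ge aM$$
for a constant $a>0$. With probability $1-o(1)$ we also have $\sum_\gamma x_\gamma^4\le\sum_\gamma h_\gamma^4\le4M$. By Cauchy–Schwarz, at least $a^2M/16$ indices satisfy $x_\gamma^2\ge a/2$. ∎

### C. A switch at the centre: proof of Theorem I.2

By Proposition IV.1 and Lemmas III.2 and III.1(D), there are phases for which $H_0=\operatorname{Re}\sum_\alpha\omega_\alpha O_\alpha$ satisfies
$$u(-\beta H_0)\ge(\beta/\beta_0)\,c_1L^{D/2}\qquad\text{for all }\beta\ge\beta_0 .$$

Let $x$ be the spare qubit on the central site. The last wire takes one step within that site. Obtain $H$ from $H_0$ by multiplying the term of this step by $(I+Z_x)/2$. The terms have norm at most one and share no Pauli string, so all coefficients lie in $[-1,1]$. Every term flips some qubit, so $Z_x$ has coefficient zero.

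The operator $Z_x$ is conserved. In the sector $Z_x=1$, the Hamiltonian is $H_0$. In the sector $Z_x=-1$, the wire is cut and the Hamiltonian is $H_1+H_2$, where $H_2$ consists of the $O(L)$ terms after the cut. The two parts are even operators on disjoint modes, so they commute. Moreover, $H_1$ is traceless and does not act on $\star$. By Lemma III.1(B),
$$u\big(-\beta(H_1+H_2)\big)=u(-\beta H_2)=O(\beta\sqrt L).$$
It follows that
$$-\hat h_{Z_x}=\frac{\tau\big(Z_xK(-\beta H)\big)}\beta=\frac{u(-\beta H_0)-u(-\beta H_2)}{2\beta}=\Omega(L^{D/2}).$$

For the upper bound, Lemma III.1(B) gives $\beta|\hat h_P|\le\tau|K|\le2\tau K^+\le4\beta\|H\|_2$ for any $H$. ∎

### D. Low dimensions: proof of Theorem I.3

We prove the bound under the assumption that, for some $\kappa$ and all $\ell\ge1$,

$$\sum_{\gamma\text{ supported within distance }\ell\text{ of }\star}h_\gamma^8\ \le\ \kappa\,\ell^2. \tag{5.3}$$

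Constants may now depend on $\beta$ and $\kappa$. Since $D\le2$, the sum has $O(\ell^2)$ terms, so (5.3) holds for bounded coefficients. For Gaussian coefficients, order the terms by distance from $\star$. The strong law of large numbers shows that the least admissible $\kappa$ is bounded in probability, uniformly in $L$.

Let $G_\ell$ be the part of $G=-\beta H$ supported within distance $\ell$ of $\star$. By (5.3) and Hölder's inequality, its coefficients are $O(\ell^{1/4})$, and
$$\|G_\ell\|_2=O(\ell),\qquad\|G_\ell\|=O(\ell^2).$$
Let $R_\ell$ be the block row with the four blocks $\frac12e^{-G_\ell/2}Pe^{G_\ell/2}$. Then
$$R_\ell R_\ell^\dagger=e^{-G_\ell/2}e^{K(G_\ell)}e^{-G_\ell/2}\ge I/4 .$$
Since $G_\ell=G$ for large $\ell$, (2.2) and (3.1) reduce the theorem to a uniform bound on
$$v_\ell=\big\|\log(4R_\ell R_\ell^\dagger)\big\|_2$$
along $\ell=2^j$.

Call a matrix *$\epsilon$-negligible* if it is the sum of a matrix of norm at most $\epsilon$ and a matrix of rank at most $\epsilon2^n$.

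**Claim.** *For $\ell$ larger than a constant, $R_{2\ell}-R_\ell$ is $O(\ell^{-6})$-negligible.*

Let $A$ be $G_\ell$ or $G_{2\ell}$, and consider the operator Fourier transform
$$\hat P_A(\nu)=\frac1{2\pi}\int e^{-t^2/2-i\nu t}\,e^{itA}Pe^{-itA}\,dt .$$
In an eigenbasis of $A$, it multiplies each entry of $P$ by $\varphi(\nu-\nu')$. Here $\varphi$ is the standard normal density, and $\nu'$ is the difference of the two eigenvalues. Hence

$$e^{-A/2}Pe^{A/2}=e^{-1/8}\int e^{-\nu/2}\hat P_A(\nu)\,d\nu. \tag{5.4}$$

By Lemma II.1, there is $\Omega=\Theta(\ell\sqrt{\log\ell})$ such that, for both choices of $A$, the spectral projector $\Pi$ onto $[-\Omega,\Omega]$ satisfies $\tau(I-\Pi)\le\ell^{-6}$.

*High frequencies.* Let $Y$ be the part of (5.4) with $|\nu|>4\Omega$. The operator $Y-\Pi Y\Pi$ has normalized rank at most $2\ell^{-6}$. All entries of $\Pi Y\Pi$ have $|\nu'|\le2\Omega$, so for large $\ell$,
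$$\|\Pi Y\Pi\|_2\le\int_{|\nu|>4\Omega}e^{|\nu|/2}\varphi(\nu/2)\,d\nu\le\ell^{-9}.$$
At most a fraction $\ell^{-6}$ of the singular values of $\Pi Y\Pi$ can then exceed $\ell^{-6}$. Thus $Y$ is $O(\ell^{-6})$-negligible.

*Low frequencies.* For nearest-neighbour terms of norm at most $g$, the Lieb–Robinson bound [24] states that truncating the Hamiltonian at distance $\ell$ changes $e^{itA}Pe^{-itA}$ by at most $(Cg|t|/\ell)^\ell$ in norm. Here $g=O(\ell^{1/4})$, and $\int e^{-t^2/2}|t|^\ell dt=O(\ell^{\ell/2})$. So the parts of (5.4) with $|\nu|\le4\Omega$ for the two choices of $A$ differ in norm by at most
$$\exp\big(2\Omega+O(\ell)-\tfrac14\ell\log\ell\big).$$
Since $\Omega=O(\ell\sqrt{\log\ell})$, this is below $\ell^{-6}$ for large $\ell$. The claim follows.

Let $\epsilon=O(\ell^{-6})$ be as in the claim. All singular values $\sigma_i(R_\ell)$ are at least $\frac12$, so Weyl's inequality gives
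$$\sigma_{i+\lfloor\epsilon2^n\rfloor}(R_{2\ell})\le(1+2\epsilon)\,\sigma_i(R_\ell).$$
The $\lfloor\epsilon2^n\rfloor$ largest singular values of $R_{2\ell}$ are at most $e^{O(\ell^2)}$. Therefore
$$v_{2\ell}\le v_\ell+4\epsilon+O(\sqrt\epsilon\,\ell^2)=v_\ell+O(1/\ell).$$
Start from a constant scale, where $v_\ell=O(\ell^2)$, and sum over dyadic scales. ∎

## Appendix A: Proof of Lemma IV.3

Place each output of level zero on its own site. Let $Q$ be a cube of level $j\ge1$ with lowest corner $x_Q$. Place the vertices of its unsubdivided circuit at points
$$x_Q+a(1,\dots,1),$$
where $a\in[0,b^j)$ is an odd multiple of $2^j$. There are $2^{33j-1}$ such values of $a$, so $O(1)$ vertices per point suffice. Every coordinate of such a point has 2-adic valuation exactly $j$.

Route an edge of this circuit from $x$ to $x'$ inside $Q$ as follows. Move along the first axis, visit both faces of $Q$, and stop when the first coordinate equals $x'_1$. Then correct the other coordinates in turn. The route has length between $b^j-1$ and $(D+2)b^j$, and it visits each site $O(1)$ times.

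Lay the wire of $(D+3)b^j$ edges along this route, letting it pause $O(1)$ times per site. Make its final step a pause. Then every product gate shares a site with its inputs.

It remains to count the routes through a given site $p$. There are $O(1)$ routes of level one. Consider a route of level $j\ge2$. At each of its points, either the last coordinate equals that of its starting point, or the first coordinate equals that of its end. Both endpoints have level $j$ or $j-1$. So the valuations of $p_1$ and $p_D$ leave at most four possible values of $j$.

For each such $j$, the cube $Q\ni p$ is determined. Only $O(1)$ vertices of the unsubdivided circuits of $Q$ and its children have a prescribed first or last coordinate. Each of them meets at most five edges. Hence $O(1)$ routes pass through $p$. ∎

## Appendix B: Proof of Lemma III.3

All constants in this appendix are absolute. We begin with an estimate in one variable.

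**Lemma B.1.** *Let $f$ be continuous and subharmonic on $\mathbb C$, with $0\le f\le B$ on $|\zeta|\le R^2$, where $R\ge4$. For real $\delta$ with $|\delta|\le R/4$,*
$$\int_{-R/4}^{R/4}|f(x+\delta)-f(x)|^2dx\le CB^2\Big(\frac{|\delta|}{\log^2R}+\frac{\delta^2}R\Big).$$

*Proof.* Let $\mu$ be the Riesz measure of $f$ on $|\zeta|<R$. Jensen's formula on the disc of radius $R^2$ bounds its mass by $B/\log R$. The Poisson–Jensen formula on the disc of radius $R$ gives
$$f(\zeta)=\int\log|\zeta-w|\,d\mu(w)+h(\zeta).$$
Here $h$ is the Poisson integral of $f$ minus $\int\log|R-\bar w\zeta/R|\,d\mu(w)$. Hence $|\nabla h|\le CB/R$ on $|\zeta|\le R/2$, which accounts for the second term.

For real $w$, scaling shows that $x\mapsto\log|x+\delta-w|-\log|x-w|$ has norm $C\sqrt{|\delta|}$ in $L^2(\mathbb R)$. For complex $w$ this function is a Poisson average of the real case, so the same bound holds. Minkowski's inequality gives the first term. ∎

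*Proof of Lemma III.3.* Put $\delta=(\log M)^{-1/2}$, $r=\cos\delta$ and $\sigma=\sqrt{1-r}$. For a standard Gaussian vector $y$, define
$$\bar\psi(x)=\mathbb E_y\,\psi(\sqrt r\,x+\sigma y).$$
Let $g'$ be an independent copy of $g$. The law of total variance and the Gaussian Poincaré inequality give

$$\operatorname{Var}\psi(g)\le\mathbb E|\nabla\bar\psi(g)|^2+\tfrac12\,\mathbb E\big(\psi(g)-\psi(g\cos\delta+g'\sin\delta)\big)^2. \tag{B.1}$$

For the second term, apply Lemma B.1 to $f(\phi)=\psi(g\cos\phi+g'\sin\phi)$, with $R=4$ and $B=e^{16}(|g|+|g'|)$. By rotation invariance, $\mathbb E|f(\phi+\delta)-f(\phi)|^2$ does not depend on the real angle $\phi$. So the second term is $O(\delta M)$.

For the first term, fix $x$ and a real unit vector $w$, and write $y=y^\perp+\xi w$. Put
$$f(\zeta)=\psi(\sqrt r\,x+\sigma y^\perp+\zeta w),\qquad R=M^{1/4},\qquad B=|x|+|y^\perp|+\sqrt M .$$
Gaussian integration by parts gives $w\cdot\nabla\bar\psi(x)=(\sqrt r/\sigma)\,\mathbb E[\xi f(\sigma\xi)]$. With $\xi'$ an independent copy of $\xi$,
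$$\big|\mathbb E_\xi[\xi f(\sigma\xi)]\big|^2\le\tfrac12\,\mathbb E_{\xi,\xi'}\big(f(\sigma\xi')-f(\sigma\xi)\big)^2 .$$

Conditionally on $\xi'-\xi$, the variable $\sigma\xi$ has density at most $1/\sigma$. By Lemma B.1 with shift $\sigma(\xi'-\xi)$, the event $|\xi|,|\xi'|\le R/8$ contributes $O(B^2/\log^2M)$ to the right side. Its complement contributes $O(B^2/R)$, because $0\le f(\sigma\xi)\le B+|\xi|$.

Average over $y^\perp$ and take the supremum over $w$. This gives
$$|\nabla\bar\psi(x)|\le\frac{C(|x|+\sqrt M)}{\sigma\log M}.$$
Since $\sigma^2=\Theta(1/\log M)$, the first term of (B.1) is $O(M/\log M)$. ∎
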